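# Plank coverings and the accuracy of the Viterbi search on a particle grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cost function of $T$ scalar unknowns can be minimized approximately by running a particle filter with $N$ particles and searching the Cartesian product of the particle clouds with the Viterbi algorithm. We ask which gaps in the clouds can defeat this search, and answer by treating the gaps as planks. For fixed $T$, a regular model, and a cost that behaves like a power of a norm around a well-separated minimizer, we find the exact exponential rate of the probability of missing an accuracy $r$, for $1/N\ll r\ll 1$. The extension of the formula to non-symmetric convex gauges is equivalent to Bang's affine plank conjecture. We then let $T$ grow in the minimax inversion of a finite filter $h$, assuming transition densities that are bounded above, and bounded below near a reference solution. If $N$ exceeds a constant multiple of $\log T$, the error due to the grid is, in probability, of order $(\|h\|_1+\mu\log T)/N$, uniformly over filters of a given length. Here $\mu$ is the minimum modulus of the frequency response, so the logarithm disappears exactly when the filter has a zero on the unit circle. For every other fixed filter, with uniform transitions and $N/\log T\to\infty$, we find the leading constant.

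**Keywords:** Global optimization; sequential Monte Carlo; Viterbi algorithm; plank problem; Lipschitz percolation; minimax filter design.

**AMS (MSC2020):** 65C35, 65K10, 52C17, 60K35, 90C47.

## 1 Introduction

High-dimensional objective functions with a recursive structure can be minimized by sequential Monte Carlo methods. A particle filter [11] supplies $N$ candidate values for each of the $T$ unknowns, and dynamic programming selects the best of the $N^T$ combinations. Godsill, Doucet and West [10] proposed this procedure for maximum *a posteriori* estimation. Míguez, Crisan and Djurić [12, 13] applied it to global optimization and proved its almost sure convergence. It also serves as a refinement step in annealed methods [6].

The analysis in [12] uses only the fact that the product grid contains the $N$ sample paths of the filter. The search has much more freedom. When a cloud has a gap around the optimal value, the search can move the neighbouring unknowns to compensate, and this may lead it into other gaps. One of the examples in [12], the minimax design of a cross-talk cancellation filter, makes the issue concrete. The experiments there, which search only the sample paths, show inversion becoming harder as the zeros of the acoustic response approach the unit circle. How do these zeros affect the search over the full grid?

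In this paper we answer this question, and its counterpart for general costs over a fixed horizon. A gap in one cloud removes from $\mathbb R^T$ the region between two parallel hyperplanes, called a plank. The search misses a given accuracy exactly when these planks cover a sublevel set of the cost. We obtain three results, all for scalar states.

- For a fixed horizon, a regular model and a cost that is locally a power of a norm, several cooperating gaps are no more dangerous, on the exponential scale, than the most dangerous single gap. This gives the exact failure exponent (Theorem 1). The corresponding statement without symmetry is equivalent to Bang's conjecture (Proposition 1).
- For minimax inversion, with two-sided bounds on the transition densities and $N$ at least a constant multiple of $\log T$, the grid error has order $(\|h\|_1+\mu\log T)/N$ (Theorem 2). Thus zeros near the circle help the search, and a zero on the circle makes the order of the error independent of the horizon.
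- For a fixed filter with $\mu>0$, uniform transitions on $[-a,a]$ and $N/\log T\to\infty$, the grid error is asymptotic to $a\log T/(NW)$, where $W$ is the $\ell^1$ norm of the inverse filter (Theorem 3).

Theorems 1 and 3 rest on Ball's plank theorem [3]. The work closest to Theorem 2 is Zerner's interpolation percolation [15], which studies functions that pass through one point of each of a sequence of independent Poisson processes. Bounded interpolation requires logarithmically growing intensities [15, Example 3], whereas Lipschitz interpolation is possible at a large constant intensity [15, Theorem 10]; see also [8]. These two cases correspond to the filters $1$ and $1-z^{-1}$. With a pair of complex zeros, the inexpensive perturbations oscillate and a gap blocks a whole strip of complex amplitudes. We handle this case by a multiscale argument. To our knowledge, neither the failure exponent nor the dependence on the filter has been determined before.

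Section 2 fixes the notation and Section 3 describes the algorithm and its connection with planks. Fixed horizons are treated in Section 4 and long horizons in Section 5. Section 6 returns to the two examples of [12], and Section 7 concludes. The multiscale argument is given in the Appendix.

## 2 Notation

We write $x_{1:t}=(x_1,\dots,x_t)$. The letter $\pi$ denotes the densities of a state-space model, identified by their arguments; for $t=1$, $\pi(x_t|x_{1:t-1})$ is the prior. The Lebesgue measure of $B\subset\mathbb R$ is $|B|$. Finite sequences are extended by zero to $\mathbb Z$, and $*$ denotes convolution. Intervals of times consist of integers.

## 3 Problem statement

Let $C:\mathbb R^T\to\mathbb R$ be a cost. Consider a state-space model with transition densities $\pi(x_t|x_{1:t-1})$, fixed observations, and bounded, strictly positive likelihoods $\ell_t(x_{1:t})$. The model may be matched to the cost in the sense of [12], but we do not need this.

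At time $t$, the sequential importance resampling algorithm generates $N$ paths, independently given the past. Each one selects an ancestor according to the current normalized weights, extends it by a draw from the transition density, and receives a weight proportional to $\ell_t$. Let $\Omega_t$ be the set of the $N$ new values. The output of the search, called Algorithm 2 in [12], is
$$\bar x^N\in\arg\min\{C(x):x\in\Omega\},\qquad \Omega=\Omega_1\times\dots\times\Omega_T .$$
Our results concern this minimizer, however it is computed.

Let $\mathcal F_t$ be generated by the algorithm up to the weighting step at time $t$. Given $\mathcal F_{t-1}$, the points of $\Omega_t$ are independent with a common density $q_t^N$, the weighted average of the transition densities from the previous paths. Suppose that $B_1,\dots,B_T$ are deterministic Borel sets and that $q_t^N\ge c_t$ on $B_t$ whenever an event $A_t\in\mathcal F_{t-1}$ occurs. Successive conditioning gives
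$$\mathsf{Pr}\{A_t\text{ occurs and }\Omega_t\cap B_t=\emptyset\text{ for all }t\}\le\exp\Big\{-N\sum_t c_t|B_t|\Big\}.\tag{1}$$

An interval $B$ at time $t$ is *empty* if it misses $\Omega_t$. It then defines a plank $\{x:x_t\in B\}$ that misses $\Omega$. The *relative width* of a plank with respect to a convex body is its width divided by the width of the body in the same direction. We use the following result.

**Ball's theorem** [3]. *If finitely many planks cover a centrally symmetric convex body, then their relative widths sum to at least 1.*

Bang's affine plank conjecture [4] is the same assertion for every convex body. It is reported as open in [1, 2].

## 4 Fixed horizon

In this section $T$ is fixed. We assume that there is a point $\hat x$ with the following properties.

- **(A1)** For every $\epsilon>0$, $\inf\{C(x):\|x-\hat x\|_\infty\ge\epsilon\}>C(\hat x)$.
- **(A2)** For some norm $\|\cdot\|$ and some $\alpha>0$, $C(\hat x+e)-C(\hat x)=(1+o(1))\|e\|^\alpha$ as $e\to0$.
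- **(A3)** As $x_{1:t-1}$ varies, the functions $\pi(\cdot|x_{1:t-1})$ are uniformly bounded and equicontinuous at $\hat x_t$. The predictive densities $p_t=\pi(\hat x_t|y_{1:t-1})$ are positive.

Let $K$ be the unit ball of the norm, let $K_t$ be its projection on the $t$-th axis, and put $w_t=|K_t|/2$. For example, a twice differentiable cost with positive definite Hessian $A$ at $\hat x$ has $\alpha=2$ and $w_t=\sqrt{2(A^{-1})_{tt}}$.

**Lemma 1** *Assume (A3). For every $\epsilon>0$ there are $b,c>0$ such that each event*
$$A_t=\{|q_t^N(x)-p_t|\le\epsilon p_t\text{ whenever }|x-\hat x_t|\le b\}$$
*has probability at least $1-c^{-1}e^{-cN}$.*

**Proof:** The weighted particle average of a bounded function $\varphi$ differs from its posterior expectation by more than a fixed amount only with exponentially small probability. This standard fact (see [7]) follows by induction on $t$. Given $\mathcal F_{t-1}$, Hoeffding's inequality applies to the unweighted averages of $\varphi\ell_t$ and $\ell_t$. Their conditional means are weighted averages of bounded functions at time $t-1$. The limit of the second average is positive, so we may take the ratio.

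Applying this fact to $\varphi=\pi(\hat x_t|\cdot)$ at time $t-1$ controls $q_t^N(\hat x_t)$. Equicontinuity extends the estimate to a fixed neighbourhood of $\hat x_t$. □

**Theorem 1** *Assume (A1)–(A3). If $r=r_N\to0$ and $Nr\to\infty$, then*
$$\lim_{N\to\infty}-\frac1{Nr}\log\mathsf{Pr}\{C(\bar x^N)-C(\hat x)>r^\alpha\}=2\min_{1\le t\le T}p_tw_t .\tag{2}$$

**Proof:** Call the event in (2) $F$, put $\Gamma=\min_t p_tw_t$, and fix $\epsilon\in(0,1/2)$. Throughout, $N$ is sufficiently large.

Choose $t$ attaining $\Gamma$. If $\hat x_t+(1+\epsilon)rK_t$ is empty, every $x\in\Omega$ satisfies $\|x-\hat x\|>(1+\epsilon)r$, and $F$ occurs by (A1) and (A2). Therefore
$$\mathsf{Pr}(F)\ge\mathsf{Pr}(A_t)\,\big(1-2(1+\epsilon)^2r\Gamma\big)^N.\tag{3}$$

For the opposite bound, fix $n$ such that $\|v\|\le\epsilon$ whenever $|v_t|\le 2w_t/n$ for all $t$. Divide each interval $\hat x_t+rK_t$ into $n$ equal closed cells, and let $B_t$ be the union of the empty ones. Suppose that
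$$\sum_t\frac{|B_t|}{2rw_t}<1-2\epsilon .$$
By Ball's theorem, some $z\in\hat x+(1-2\epsilon)rK$ has no coordinate in an empty cell. Replacing each $z_t$ by a particle in the same cell gives $x\in\Omega$ with $\|x-\hat x\|\le(1-\epsilon)r$. By (A2), $F$ does not occur.

Consequently $F$ implies $\sum_tp_t|B_t|\ge2(1-2\epsilon)r\Gamma$. There are at most $2^{nT}$ families of cells, so (1) and Lemma 1 yield
$$\mathsf{Pr}(F)\le2^{nT}\exp\{-2(1-\epsilon)(1-2\epsilon)Nr\Gamma\}+Tc^{-1}e^{-cN}.\tag{4}$$
The last term is negligible because $r\to0$. Take logarithms in (3) and (4), let $N\to\infty$, and then let $\epsilon\to0$. □

**Remark 1** In our indexing, Theorem 2 of [12] asks for $N$ of order $r^{-4T/(1-\epsilon)}$ to place a grid point within distance $r$ of $\hat x$. Rounding each coordinate already shows that $Nr\to\infty$ suffices in probability; the content of Theorem 1 is the exponent. The logarithmic sample size suggested in Remark 5 of [12] cannot suffice for bounded transition densities, since $\Omega_t$ meets a given interval of length $2r$ with probability $O(Nr)$.

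Let now $K$ be any convex body with the origin in its interior. Replace the norm in (A2) by the gauge $\inf\{\lambda>0:e\in\lambda K\}$, and keep $w_t=|K_t|/2$.

**Proposition 1** *Theorem 1 holds in this generality, for every $T$, if and only if Bang's affine plank conjecture is true.*

**Proof:** The preceding proof uses symmetry only through Ball's theorem. This gives one implication.

Conversely, suppose that a convex body $K'$ containing $0$ is covered by planks $\{z:\phi_t(z)\in B_t\}$, $1\le t\le T$, of total relative width less than 1. Normalize the linear functionals so that $|\phi_t(K')|=1$. Then $\sum_t|B_t|<1$. We make the usual reduction to coordinate planks by setting
$$K=(\phi_1,\dots,\phi_T)(K')+[-\eta,\eta]^T,\qquad B_t'=B_t+[-\eta,\eta],$$
with $\eta>0$ so small that $\sum_t|B_t'|<1$. The planks $\{x:x_t\in B_t'\}$ cover $K$, and $2w_t=1+2\eta$.

Take the gauge of $K$ as the cost, with uniform transitions on $[-1,1]$. The search fails if all the intervals $rB_t'$ are empty, which has probability $\prod_t(1-r|B_t'|/2)^N$. The upper limit of the expression on the left of (2) is therefore less than $1/2$. The right side is $(1+2\eta)/2$. □

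## 5 Minimax problems with a long horizon

Let $h=(h_0,\dots,h_m)$ be a real filter with $h_0h_m\ne0$, and put
$$H(z)=\sum_{j=0}^mh_jz^{-j},\qquad\mu=\min_{|z|=1}|H(z)| .$$
If $\mu>0$, write $1/H(z)=\sum_{j\in\mathbb Z}g_jz^{-j}$ on the unit circle, and let $W=\sum_j|g_j|<\infty$.

The cost is $C(x)=\|y-h*x\|_\infty$, $x\in\mathbb R^T$, where $y_{1:T+m}$ is a desired response. Given a reference path $x^\circ\in\mathbb R^T$, define the *grid error*
$$D=\min_{x\in\Omega}\|h*(x-x^\circ)\|_\infty .$$
By the triangle inequality,
$$|C(\bar x^N)-D|\le C(x^\circ).\tag{5}$$
In particular, $D$ is exactly the optimization error when $y=h*x^\circ$. The model and $x^\circ$ may depend on $T$, subject to the following assumption.

- **(B)** There are fixed $b,\underline p,\overline p>0$ such that $\pi(x_t|x_{1:t-1})\le\overline p$ everywhere and $\pi(x_t|x_{1:t-1})\ge\underline p$ whenever $|x_t-x_t^\circ|\le b$.

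For uniform transitions on $[-a,a]$ and $\|x^\circ\|_\infty\le a-b$, this holds with $\underline p=\overline p=1/(2a)$.

### 5.1 The order of the error

The main step is a percolation statement. It says that a sinusoid of any prescribed frequency can be steered around sparse random obstacles by a Lipschitz modulation. Write $[u]=\lfloor u+1/2\rfloor$.

**Lemma 2** *Let $s\ge150$, $\Delta\ge4$, $T\ge\Delta^{12}$ and $\theta\in\mathbb R$. Let $\xi_{t,j}$, $(t,j)\in\mathbb Z^2$, be independent $\{0,1\}$-valued variables with $\mathsf{Pr}\{\xi_{t,j}=1\}\le e^{-s}$. With probability at least*
$$1-3e^{-s/8}-Te^{-s\Delta/4},$$
*there is a complex sequence $(\omega_t)_{t\in\mathbb Z}$, vanishing outside $[1,T]$, such that*
$$|\omega_t|\le\Delta-\tfrac12,\qquad|\omega_{t+1}-\omega_t|\le1\qquad(t\in\mathbb Z),$$
*and such that $f_t=\operatorname{Re}(\omega_te^{i\theta t})$ satisfies $\xi_{t,[f_t]}=0$ for $1\le t\le T$.*

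The proof is in the Appendix. We also need to compare $W$ with $\mu$. The next lemma is a two-sided form of the Hankel operator estimate of Boyd and Doyle [5].

**Lemma 3** *If $\mu>0$, then $1/\mu\le W\le(4m+1)/\mu$.*

**Proof:** The first inequality is immediate. The matrix $(g_{j+k+1})_{j,k\ge0}$ is a block of the operator of convolution by $g$ on $\ell^2(\mathbb Z)$, so its operator norm is at most $1/\mu$. Its rows satisfy a common linear recurrence of order $m$, so its rank is at most $m$ and its trace norm is at most $m/\mu$. The sum of the moduli along any diagonal is bounded by the trace norm. The main diagonal and the first superdiagonal give $\sum_{j\ge1}|g_j|\le2m/\mu$. Negative indices are treated in the same way, and $|g_0|\le1/\mu$. □

**Theorem 2** *Assume (B).*

*(i) If $s\ge150$ and $N\underline p\,b\ge9(s+\log T)$, then, with probability at least $1-4e^{-s/8}$,*
$$N\underline p\,D\le(2m+10)\,s\,\|h\|_1+8\mu\log T .$$

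*(ii) If $N\ge\log T$, then, with probability at least $1-(T+m)^{m/2}2^{-T}-e^{-\sqrt T}$,*
$$N\overline p\,D\ge\max\Big\{\frac{\|h\|_1}{2^{m+2}},\ \frac{\mu\log T}{8(4m+1)}\Big\}.$$

**Proof:** (i) We first extract independent points from the interacting particles. Let $V_t=[x_t^\circ-b,x_t^\circ+b]$. By (B), a transition can be simulated by tossing a coin with success probability $2b\underline p$, drawing uniformly from $V_t$ on success, and drawing from the residual density otherwise. The coins and uniform draws form an independent array, which we extend to infinitely many trials at each time.

Let $N_t$ be further independent Poisson variables with mean $N/2$. The successful draws among the first $N_t$ trials form independent Poisson processes $\Pi_t$ on $V_t$, of intensity $N\underline p/2$. Since $2b\underline p\le1$, we have $N\ge18(s+\log T)$, and
$$\mathsf{Pr}\{\Pi_t\not\subset\Omega_t\text{ for some }t\}\le T\,\mathsf{Pr}\{N_1>N\}\le Te^{-N/6}\le e^{-s}.$$

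Put $\rho=2s/(N\underline p)$ and $\Delta=4+4(\log T)/s$. The cells $x_t^\circ+\rho[j-\frac12,j+\frac12)$ with $|j|\le\Delta$ lie in $V_t$, and each misses $\Pi_t$ with probability $e^{-s}$. Let $\xi_{t,j}$ indicate this event, and set the remaining $\xi_{t,j}$ to zero. Choose $\theta$ with $|H(e^{i\theta})|=\mu$.

If $T\ge10^8$, then $T\ge\Delta^{12}$, and Lemma 2 supplies $\omega$ except with probability $3e^{-s/8}+e^{-s}$. If $T<10^8$, the choice $\omega=0$ works except with probability $10^8e^{-s}\le e^{-s/8}$. In both cases the total exceptional probability is at most $4e^{-s/8}$.

Outside the exceptional events there is $x\in\Omega$ with $\|x-x^\circ-\rho f\|_\infty\le\rho$. Moreover,
$$(h*f)_t=\operatorname{Re}\Big\{e^{i\theta t}\Big(H(e^{i\theta})\omega_t+\sum_{j=0}^mh_je^{-i\theta j}(\omega_{t-j}-\omega_t)\Big)\Big\},$$
so $\|h*f\|_\infty\le\mu\Delta+m\|h\|_1$. Hence $D\le\rho\big((m+1)\|h\|_1+\mu\Delta\big)$. This gives (i), because $\mu\le\|h\|_1$.

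(ii) Let $\mathsf M$ be the Mahler measure of $H$, that is, the geometric mean of $|H|$ on the unit circle. Expanding $H$ in terms of its zeros gives the classical bound $\|h\|_1\le2^m\mathsf M$.

Let $A$ be the $(T+m)\times T$ matrix of convolution by $h$. The distance from a column of $A$ to the span of the preceding columns is the $L^2$ norm, for normalized arc length, of $HQ$, where $Q$ is a monic polynomial in $z^{-1}$. By Jensen's inequality and Jensen's formula, this norm is at least $\mathsf M$. Thus $\det(A^\top A)\ge\mathsf M^{2T}$. By the Cauchy–Binet formula, some $T\times T$ minor of $A$ has modulus at least $\mathsf M^T(T+m)^{-m/2}$, whence
$$\operatorname{vol}\{e:\|Ae\|_\infty\le r\}\le(T+m)^{m/2}(2r/\mathsf M)^T.$$
By successive conditioning, the expected number of grid points in a set is at most $(N\overline p)^T$ times its volume. Taking $r=\mathsf M/(4N\overline p)$ proves the first lower bound.

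For the second, we may assume $\mu>0$. Since $e=g*(h*e)$, every finitely supported $e$ satisfies
$$\|e\|_\infty\le W\|h*e\|_\infty.\tag{6}$$
Thus $WD\le\gamma$ forces each $\Omega_t$ to meet $[x_t^\circ-\gamma,x_t^\circ+\gamma]$. For $2\overline p\gamma\le1$, successive conditioning gives
$$\mathsf{Pr}\{WD\le\gamma\}\le\exp\{-T(1-2\overline p\gamma)^N\}.\tag{7}$$
Take $\gamma=\log T/(8N\overline p)$. Since $1-u\ge e^{-2u}$ on $[0,1/2]$, the right side is at most $e^{-\sqrt T}$. Lemma 3 completes the proof. □

**Remark 2** The constants depend on $h$ only through $m$, so the filter may vary with $T$. The horizon begins to affect the order of the error when $\mu/\|h\|_1$ exceeds the order $1/\log T$.

**Remark 3** A condition of the form $N\ge c\log T$ is needed in (i). Given the past, there is probability at least $(\underline pb/2)^{N(m+1)}$ that, for each $j=0,\dots,m$, all the particles at time $t-j$ lie in $x^\circ_{t-j}\pm[b/2,b]$, with the sign of $h_j$. This forces $D\ge b\|h\|_1/2$. If $N$ is below a sufficiently small multiple of $\log T$, it happens for some $t$ with probability tending to one.

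### 5.2 The exact constant

Over a long horizon, the total relative width of the gaps is unbounded. The large gaps nevertheless occur in isolated clusters, and Ball's theorem can be applied to each cluster separately.

**Theorem 3** *Assume (B), and fix $h$ with $\mu>0$. Let $T\to\infty$ with $N/\log T\to\infty$. For every $\epsilon\in(0,1)$, with probability tending to one,*
$$\frac{1-\epsilon}{2\overline p\,W}\le\frac{ND}{\log T}\le\frac{1+\epsilon}{2\underline p\,W}.$$
*In particular, for uniform transitions on $[-a,a]$, $ND/\log T\to a/W$ in probability.*

**Proof:** The lower bound follows from (7) with $\gamma=(1-\epsilon)\log T/(2N\overline p)$, since then $(1-2\overline p\gamma)^N=T^{-1+\epsilon+o(1)}$.

For the upper bound, we first show that (6) is nearly attained by sequences of bounded support. Let
$$W_L=\max\{e_0:\ \operatorname{supp}e\subset[-L,L],\ \|h*e\|_\infty\le1\},\qquad\tau=\sum_{|j|>L/2}|g_j| .$$
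Put $u_j=\operatorname{sign}(g_{-j})$ for $|j|\le L/2$ and $u_j=0$ otherwise. Then $v=g*u$ satisfies $h*v=u$, $v_0=W-\tau$, and $|v_t|\le\tau$ for $|t|>L$. Truncating $v$ gives $W_L\ge(W-\tau)/(1+\|h\|_1\tau)$, so $W_L\to W$.

Fix an integer $n\ge3$ and choose $L$ with $W_L\ge W/(1+1/n)$. Put
$$\sigma=\frac{\log T}{N\underline p},\qquad r=\Big(1+\frac1n\Big)^2\frac{\sigma}{2W},\qquad\Lambda=n(2L+m)+1 .$$
Eventually $\sigma\le b$. Divide each interval $[x_t^\circ-\sigma,x_t^\circ+\sigma]$ into $2n$ equal closed cells. By (1), any $k$ specified cells are all empty with probability at most $T^{-k/n}$. Hence, except with probability
$$T(2n\Lambda)^{n+1}T^{-(n+1)/n}+4nLT^{-1/n}\longrightarrow0,$$
no $\Lambda$ consecutive times carry $n+1$ empty cells, and there is no empty cell at the first or last $L$ times. We work on this event.

Group the times that carry an empty cell into clusters, linking two of them when their distance is at most $2L+m$. A cluster $S$ carries at most $n$ empty cells, since otherwise its first $n+1$ would occur within $\Lambda$ consecutive times. Their total length is therefore at most $\sigma$.

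The sequences supported on $S+[-L,L]\subset[1,T]$ with $\|h*e\|_\infty\le r$ form a symmetric convex body. Its width along each axis $t\in S$ is at least $2rW_L>\sigma$. By Ball's theorem, it contains a sequence $e^S$ such that $x_t^\circ+e_t^S$ lies in no empty cell, for every $t\in S$.

The sets $S+[-L,L+m]$ are disjoint. Thus $e=\sum_Se^S$ satisfies $\|h*e\|_\infty\le r$, and $x^\circ+e$ avoids every empty cell. By (6), $\|e\|_\infty\le Wr\le\sigma$, so each $x_t^\circ+e_t$ lies in a cell that contains a particle. Rounding to these particles gives $D\le r+\|h\|_1\sigma/n$. A sufficiently large $n$ proves the claim. □

## 6 Examples

### 6.1 Neumaier 3 problem

For $T\ge2$, let $C(x)=\sum_{t=1}^T(x_t-1)^2-\sum_{t=2}^Tx_tx_{t-1}$. The minimizer is $\hat x_t=t(T+1-t)$, and the inverse Hessian has diagonal entries $t(T+1-t)/(T+1)$. The model used in [12] has smooth positive transition densities on $[-T^2,T^2]$, so (A1)–(A3) hold. If $\delta\to0$ and $N\sqrt\delta\to\infty$, Theorem 1 gives
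$$-\log\mathsf{Pr}\{C(\bar x^N)-C(\hat x)>\delta\}\sim2N\sqrt{2\delta}\ \min_{1\le t\le T}p_t\sqrt{\frac{t(T+1-t)}{T+1}} .$$
The scale parameter that is tuned numerically in [12] enters only through the predictive densities $p_t$.

### 6.2 Cross-talk cancellation

Here $y$ is the unit impulse at time 1, and the transitions are uniform on $[-a,a]$, as in [12]. Suppose that the zeros of $H$ lie in the closed unit disc and that those on the circle are simple. The causal inverse $(\gamma_j)_{j\ge0}$ of $h$ is then bounded. Take $a>\|\gamma\|_\infty$.

**Corollary 1** *In this setting, let $T\to\infty$ with $N/\log T\to\infty$ and $N\le T$.*

*(i) If all the zeros lie strictly inside the circle, then $N\,C(\bar x^N)/\log T\to a/\|\gamma\|_1$ in probability.*

*(ii) If some zero lies on the circle, then $N\,C(\bar x^N)$ is bounded in probability.*

**Proof:** Let $\psi(t)=\min\{1,\max\{0,1-(t-1)/T\}\}$ and $x_t^\circ=\gamma_{t-1}\psi(t)$. This path is supported on $[1,T]$, and (B) holds with $b=a-\|\gamma\|_\infty$. Also,
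$$(h*x^\circ-y)_t=\sum_{j=0}^mh_j\gamma_{t-1-j}\big(\psi(t-j)-\psi(t)\big),$$
so $C(x^\circ)\le m\|h\|_1\|\gamma\|_\infty/T=O(1/N)$. Combine (5) with Theorem 3 in case (i), where $g=\gamma$, and with Theorem 2(i) in case (ii). □

In this regime, a response with a zero on the circle is eventually inverted more accurately than any fixed minimum-phase response. This does not conflict with the experiments in [12], which use the search over sample paths with a fixed filter length and a fixed amplitude bound.

## 7 Summary

We have related the accuracy of the search over a product of particle clouds to coverings by planks. For a fixed horizon and under (A1)–(A3), a single gap determines the failure exponent. For minimax inversion under (B), with $N$ at least a constant multiple of $\log T$, the grid error has order $(\|h\|_1+\mu\log T)/N$. A frequency that the filter nearly suppresses gives the search an inexpensive way around the gaps.

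The results are restricted to scalar states, and the numerical constants in Theorem 2 have not been optimized. When $\mu=0$ we have determined the order of the error, but not a limit law.

## A Proof of Lemma 2

We use a form of Finner's generalized Hölder inequality [9], and include its standard entropy proof.

**Lemma 4** *Let $\xi_1,\dots,\xi_n$ be independent $\{0,1\}$-valued variables and let $\nu$ be a probability measure. Let $X_\omega(\xi)$ be bounded, measurable in $\omega$, and dependent only on the coordinates in a set $A(\omega)$. If $\nu\{\omega:j\in A(\omega)\}\le\delta$ for every $j$, then*
$$\log E\exp\Big\{\frac1\delta\int X_\omega\,d\nu\Big\}\le\frac1\delta\sup_\omega\log Ee^{X_\omega}.$$

**Proof:** Let $P$ be the law of $\xi$, put $Y=\delta^{-1}\int X_\omega d\nu$, and let $Q$ have density proportional to $e^Y$ with respect to $P$. Let $d_j$ be the expected relative entropy of the $Q$-law of $\xi_j$ given $\xi_{1:j-1}$, with respect to the $P$-law of $\xi_j$. By the chain rule, $\log Ee^Y=E_QY-\sum_jd_j$.

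By the chain rule and convexity, the marginal of $Q$ on a set $A$ has relative entropy at most $\sum_{j\in A}d_j$. The variational inequality for entropy then gives
$$E_QX_\omega\le\log Ee^{X_\omega}+\sum_{j\in A(\omega)}d_j .$$
Integrate with respect to $\nu$ and divide by $\delta$. □

We shall assign a load in $[0,1]$ to each path and time window at each scale. We first show that large loads are unlikely. We then correct the zero path from the largest scale down, increasing the load only slightly at each step.

*Scales.* Choose $\bar k\ge1$ and $\Delta_1\in[4,16)$ so that the recursion $\Delta_{k+1}=\Delta_k^2$ ends at $\Delta_{\bar k}=\Delta$. Put $\Delta_0=1/2$, $L_0=1$, $\beta_0=s$ and, for $k\ge1$,
$$R_k=\Delta_k-\Delta_{k-1},\qquad M_k=2^{6\cdot2^k},\qquad L_k=M_k^2=M_{k+1},\qquad\beta_k=\beta_{k-1}\frac{R_k}{\Delta_{k-1}} .$$
Since $2^{2^k}\le\Delta_k<4^{2^k}$ for $k\ge1$, we have
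$$M_k\ge256\Delta_k,\qquad\sum_k\frac{R_k}{M_k}\le1,\qquad\log(2L_k)\le9\cdot2^k,\qquad L_{\bar k}\le\Delta^{12}\le T.\tag{8}$$
Also $\sum_k\Delta_{k-1}/\Delta_k<1/2$, so that
$$\beta_k=2s\Delta_k\prod_{j=1}^k\Big(1-\frac{\Delta_{j-1}}{\Delta_j}\Big)\ge s\Delta_k,\qquad\text{and}\qquad\beta_k\ge4^ks\qquad(k\ge0).\tag{9}$$
A *$k$-window* is a set of $L_k$ consecutive integers.

*Waves and gates.* Let $\nu_k$ be the projection on the complex plane of the uniform distribution on the sphere of radius $R_k$ in $\mathbb R^3$. Put $u_t^\omega=\operatorname{Re}(\omega e^{i\theta t})$. By Archimedes' theorem, $u_t^\omega$ is uniform on $[-R_k,R_k]$ under $\nu_k$, for every $t$. This measure underlies Moese's solution of the plank problem for a disc (see [14]). Exact uniformity is what prevents the loss of a constant factor at each scale.

For $1\le k\le\bar k$, fix a doubly infinite set of integers, called *$k$-gates*, that contains $0$ and $T$ and has consecutive spacings between $7M_k$ and $14M_k$. The zones $G(c)=[c-3M_k,c+3M_k]$ of the $k$-gates are disjoint. Let $\chi_k$ be $0$ on $[0,M_k]$, $1$ on $[2M_k,\infty)$, and linear in between. Put
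$$u_t^{\omega,c}=\chi_k(|t-c|)\,u_t^\omega .$$

*Loads.* For a real sequence $f$, define $z_0(f,\{t\})=\xi_{t,[f_t]}$. Suppose that $z_{k-1}$ has been defined, and let $J$ range over $(k-1)$-windows. A $k$-gate $c$ is *open for $f$* if
$$\nu_k\Big\{\omega:\max_{J\subset G(c)}z_{k-1}(f+u^{\omega,c},J)>\tfrac12\Big\}\le2^{-k-4}.\tag{10}$$
For a $k$-window $I$, put $z_k(f,I)=1$ if $I$ contains the zone of no open $k$-gate. Otherwise put
$$z_k(f,I)=\int\max_{J\subset I}z_{k-1}(f+u^\omega,J)\,\nu_k(d\omega).\tag{11}$$
By induction, $z_k(f,I)$ is measurable and depends only on $f|_I$ and on the variables $\xi_{t,j}$ with $t\in I$ and $|j-f_t|\le\Delta_k$. The openness of a gate has the same property with its zone in place of $I$. In particular, for deterministic $f$, different $k$-gates are open independently.

*Exponential moments.* Put $\kappa_0=(\log2)/s$ and $\kappa_k=\kappa_{k-1}+\log(2L_k)/\beta_{k-1}$. By (8) and (9), $\kappa_k\le37/s\le1/4$. We claim that, for every deterministic $f$ and every $k$-window $I$,
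$$Ee^{\beta_kz_k(f,I)}\le e^{\beta_k\kappa_k},\qquad\text{and hence}\qquad\mathsf{Pr}\{z_k(f,I)>\tfrac12\}\le e^{-\beta_k/4}.\tag{12}$$
For $k=0$, the expectation is at most 2. Assume (12) for $k-1$. Markov's inequality applied to (10), together with (8) and (9), gives
$$\mathsf{Pr}\{c\text{ is not open for }f\}\le2^{k+4}\cdot7M_k\,e^{-\beta_{k-1}/4}\le L_ke^{-\beta_{k-1}/4}\le e^{-\beta_{k-1}/8}.\tag{13}$$
A $k$-window contains at least $M_k/14-2\ge16\Delta_k$ zones. The probability that none of their gates is open is at most $e^{-2\Delta_k\beta_{k-1}}\le e^{-\beta_k}$. This event contributes at most 1 to the expectation in (12).

Next, apply Lemma 4 to
$$X_\omega=\beta_{k-1}\max_{J\subset I}z_{k-1}(f+u^\omega,J).$$
It involves $\xi_{t,j}$ only if $t\in I$ and $|j-f_t-u_t^\omega|\le\Delta_{k-1}$. This has $\nu_k$-probability at most $\Delta_{k-1}/R_k=\beta_{k-1}/\beta_k$. The induction hypothesis gives $Ee^{X_\omega}\le L_ke^{\beta_{k-1}\kappa_{k-1}}$. Therefore
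$$Ee^{\beta_kz_k(f,I)}\le1+\big(L_ke^{\beta_{k-1}\kappa_{k-1}}\big)^{\beta_k/\beta_{k-1}}\le\big(2L_ke^{\beta_{k-1}\kappa_{k-1}}\big)^{\beta_k/\beta_{k-1}}=e^{\beta_k\kappa_k},$$
which proves (12).

*Construction of the path.* By (9), (12) and (13), the following two statements hold except with probability at most
$$Te^{-s\Delta/4}+2\sum_{k\ge1}e^{-4^{k-1}s/8}\le Te^{-s\Delta/4}+3e^{-s/8}.$$

- Every $\bar k$-window $I\subset[0,T]$ has $z_{\bar k}(0,I)\le1/2$.
- For each $1\le k\le\bar k$, the $k$-gates $0$ and $T$ are open for the zero sequence.

Fix such a realization, and put $a_k=\frac12+2^{-k-2}$. Starting from $f^{\bar k}=0$, we construct sequences $f^k$ that vanish for $t\le M_{k+1}$ and for $t\ge T-M_{k+1}$, and satisfy
$$z_k(f^k,I)\le a_k\qquad\text{for every $k$-window }I\subset[0,T].\tag{14}$$

Suppose that $f^k$ is given, with $k\ge1$. It vanishes on the zones of the $k$-gates $0$ and $T$, so these are open for $f^k$. Let $c<c'$ be consecutive $k$-gates in $[0,T]$ among those open for $f^k$. The interval $[c,c']$ contains no $k$-window. Indeed, by (14), such a window would contain the zone of an open gate strictly between $c$ and $c'$. Thus $[c,c']$ is contained in a $k$-window $I\subset[0,T]$, whose load is given by (11).

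By Markov's inequality, the maximum in (11) exceeds $a_{k-1}$ on a set of $\nu_k$-measure at most $a_k/a_{k-1}\le1-2^{-k-2}$. The sets in (10) for $c$ and $c'$ have total measure at most $2^{-k-3}$. We can therefore choose $\omega$, with $|\omega|\le R_k$, outside all three sets. Define
$$\omega_t^k=\chi_k(t-c)\,\chi_k(c'-t)\,\omega\qquad(c\le t\le c').$$
Do this for every such pair of gates, put $\omega_t^k=0$ outside $[0,T]$, and set
$$f_t^{k-1}=f_t^k+\operatorname{Re}(\omega_t^ke^{i\theta t}).$$
The sequence $\omega^k$ is bounded by $R_k$, is $R_k/M_k$-Lipschitz, and vanishes within distance $M_k$ of each of these gates. In particular, $f^{k-1}$ vanishes where required.

To verify (14) at the next scale, let $J\subset[0,T]$ be a $(k-1)$-window. It has at most $M_k$ points. If it comes within distance less than $2M_k$ of an open gate $c\in[0,T]$, then $J\subset G(c)$, and $J$ extends beyond $[c-M_k,c+M_k]$ on at most one side. On $J$, the correction therefore equals $u^{\omega,c}$, where $\omega$ was chosen for an interval adjacent to $c$. The load is then at most $1/2$. Otherwise $J$ lies in some interval $[c+2M_k,c'-2M_k]$, where the correction equals $u^\omega$, and the load is at most $a_{k-1}$.

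At the last step, $z_0(f^0,\{t\})\le3/4$, so $\xi_{t,[f_t^0]}=0$ for every $t\in[0,T]$. The sequence $\omega_t=\sum_{k=1}^{\bar k}\omega_t^k$ vanishes outside $[1,T]$, is bounded by $\sum_kR_k=\Delta-1/2$, and is 1-Lipschitz by (8). Finally, $f_t^0=\operatorname{Re}(\omega_te^{i\theta t})$. □
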